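# Coalition-Private Belief Propagation and Sampling on All Networks, from Obfuscation and LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Assuming indistinguishability obfuscation, learning with errors and a short common random string, we make every deterministic $T$-round message-passing algorithm with a fixed schedule private against all static semi-honest coalitions. The protocol takes $3T$ rounds, which is optimal in general, and its overhead does not depend on the size of the network. We obtain a similar result for Gibbs samplers that coalesce. Conversely, under subexponential security and learning with errors, coalition-private Gibbs sampling with arbitrary schedules and polynomially sublinear traffic per vertex implies obfuscation.

## 1 Introduction

Suppose that the members of a large contact network run belief propagation to estimate their risks of infection. Kearns, Tan and Wortman [16] showed how they can do so with local communication while each member learns only its own estimate. That guarantee concerns members acting alone. In practice, several of a person's contacts may compare what they have seen, and one company may operate most of the devices in the network. Can the computation remain local if privacy must hold against every coalition?

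A footnote in [16] identifies this as a difficulty for distributed protocols. The closing paragraph of that paper does claim such privacy for its Gibbs sampler, but the claim fails as stated: a variable and its distinguished neighbor can combine their two shares and read all of the variable's intermediate values. The obstacle is general. If everyone else may collude, a vertex must help unlock every output that its input affects. There may be far more such outputs than bits that the vertex can afford to send.

We prove three results.

- **A local compiler.** Assume indistinguishability obfuscation (iO), learning with errors (LWE) with subexponential modulus, and a common random string. Any deterministic $T$-round algorithm with a fixed schedule can be made private against all coalitions by replacing each message with three messages on the same edge. Traffic and work grow by a factor polynomial in the security parameter, $T$ and the depth of a local update. The network outside the coalition also stays hidden (Theorem 1).
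- **Sampling.** Under the same assumptions, a binary Gibbs sampler that coalesces in $T$ rounds can be run in $6T$ rounds so that every coalition learns only its own coordinates of one sample (Theorem 2).
- **Necessity.** The factor three cannot be reduced (Theorem 3). Moreover, suppose that Gibbs samplers with arbitrary schedules can be run privately on $N$ vertices with about $N^{1-\epsilon}$ bits per vertex. If that protocol and LWE are subexponentially secure, then iO exists (Theorem 4).

Earlier general results give up either coalitions or locality. Parter and Yogev [20] obtain unconditional privacy against a single vertex, with a slowdown that depends on the diameter. Dufoulon et al. [7] compute a maximal independent set privately in polylogarithmically many rounds, again without collusion. Topology-hiding computation [19] tolerates coalitions, but the protocol of [1] for general graphs uses walks that cover the whole network. Boyle et al. [5] preserve the traffic of each party using a key held jointly by all parties. The closest result is that of Fernando et al. [8], who use obfuscation to handle long outputs, in a model with a public-key infrastructure in which any two machines can communicate. Our protocol has no joint key and no network-wide step, and it may finish long before a message could cross the network.

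Throughout, coalitions are chosen before the execution and are semi-honest: they follow the protocol and then pool their views. The results concern feasibility, since obfuscation is far from practical.

## 2 Background and Cryptographic Tools

### 2.1 Privacy Against Coalitions

A *$T$-round algorithm* runs on a network of $N$ vertices in steps $0,\ldots,T$. In each step, a vertex applies a Boolean circuit to its state and the messages just received. This gives its next state and its messages to its neighbors for the next round. The initial state is its input, and the last step gives its output. The circuits have depth at most $d$, and fan-in and fan-out at most two, counting wires between steps. The *schedule*, meaning the number of bits sent along an edge in each round, is fixed and known to both endpoints.

All vertices know $T$, $d$ and a sufficiently large security parameter $\lambda$. The instance may have any size polynomial in $\lambda$, while $\mathrm{poly}$ always denotes a fixed polynomial. We write $\approx$ for indistinguishability by polynomial-size circuits.

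The *local data* of a coalition $K$ consist of its members' inputs, circuits, ports and schedules, and the edges among its members. Its *view* consists of the common random string, its members' random tapes, and the messages they receive from outside $K$. Vertices outside $K$ are *honest*.

**Definition 1** *Let $Y$ be the desired, possibly random, vector of outputs. A protocol* computes $Y$ privately against $K$ with error $\eta$ *if there is an efficient simulator $\mathcal S$, the same for all instances, such that polynomial-size circuits distinguish*

$$(\text{view of }K,\ \text{all outputs of the protocol})\quad\text{and}\quad(\mathcal S(\text{local data of }K,\ Y_K),\ Y)$$

*with advantage at most $\eta$ plus a negligible amount. When no error is mentioned, $\eta=0$.*

### 2.2 Assumptions

An *indistinguishability obfuscator* [15] efficiently maps a circuit to an equivalent one, so that obfuscations of equivalent circuits of equal size are indistinguishable. We always pad a circuit to the size of those that replace it in the proofs.

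Our *LWE assumption* [23] is that there are $\delta\in(0,1)$ and an efficiently samplable error distribution on $[-n,n]$ with the following property. For $q=2^{\lceil n^\delta\rceil}$ and polynomially many rows, $(A,As+e)$ is pseudorandom, where $A$ and $s\in\mathbb Z_q^n$ are uniform.

These assumptions provide pseudorandom generators and functions, and two further tools, which we take to be perfectly correct.

- Two-message oblivious transfer [21], and hence Yao's two-message semi-honest protocol [18].
- Non-interactive zero-knowledge proofs for NP with a uniform reference string [3]. For all but a negligible fraction of strings, no false statement of the given length has an accepting proof. For a true statement, the string and the proof can be simulated without the witness.

### 2.3 Homomorphic Masks

We use the dual form [24] of the homomorphic commitments of [11, 12]. Given a depth bound $L$, put $m=4n\log q$ and $w=m\log q$. Choose $n=\mathrm{poly}(\lambda,L)$ with $n\ge\lambda$ and $n(w+1)^L\le q/16$. Let $A\in\mathbb Z_q^{m\times n}$ be uniform, and let $G=I_m\otimes(1,2,\ldots,q/2)$. Write $G^{-1}(C)$ for the binary matrix with $G\,G^{-1}(C)=C$.

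An *opening* of a commitment $C\in\mathbb Z_q^{m\times w}$ is a triple $(y,S,E)$ over $\mathbb Z_q$ with

$$C=yG+AS+E,\qquad y\in\{0,1\},\qquad \|E\|_\infty\le q/16,$$

where the norm is the largest absolute entry. Strings are committed bit by bit. A *fresh mask* is $AS+E$ with $S$ uniform and $E$ drawn from the error distribution. By LWE, fresh masks are jointly pseudorandom given $A$.

**Lemma 1** *(a) With probability at least $1-2^{-\lambda}$ over $A$, every matrix has at most one opening. (b) Starting from constants $yG$, one can perform $L$ layers of NAND gates and additions of fresh masks without knowing any openings. The opening of each result is efficiently computable from its operands, their openings, and the pair $(S,E)$ of any added mask.*

*Proof.* (a) Given two openings, all entries of $A(S-S')+(y-y')G$ lie in $[-q/8,q/8]$. For fixed $s\ne0$, the coordinates of $As$ are independent and uniform on a nontrivial subgroup of $\mathbb Z_q$. At most half of any coset of this subgroup lies in the interval. A union bound over $s$, the column and $y-y'$ shows that two openings with $S\ne S'$ exist with probability at most $3wq^n2^{-m}\le2^{-\lambda}$. If $S=S'$, then $y=y'$ because $G$ has an entry $q/2$, and so $E=E'$.

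(b) The matrix $G-C_1G^{-1}(C_2)$ has the opening

$$\big(1-y_1y_2,\ -S_1G^{-1}(C_2)-y_1S_2,\ -E_1G^{-1}(C_2)-y_1E_2\big).$$

By induction, errors after $L$ layers are at most $n(w+1)^L$. ∎

### 2.4 Short Requests and Short Responses

Our second tool lets a receiver with a large circuit $F$ learn $F(x)$, while the holder of $x$ does little work. It is a form of laconic function evaluation [22] for long outputs. The construction adapts that of Hubáček and Wichs [14], and the idea of hiding the output in the receiver's simulated coins is theirs.

The *shape* of a circuit consists of its input length $k$, its size and its output length. We write $\mathbf 0$ for the all-zero circuit of the relevant shape.

**Lemma 2** *Assume iO and LWE. There are efficient algorithms $\mathsf{Req},\mathsf{Resp},\mathsf{Out},\mathsf{Sim}$ with the following properties for every polynomial shape. Let $\alpha=\mathsf{Req}(F;R)$ and $\beta=\mathsf{Resp}(\alpha,x;r)$, with uniform coins $R$ and $r$.*

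1. *$\mathsf{Out}(F,R,\beta)=F(x)$ for all choices of the coins.*
2. *The length of $\alpha$ and the circuit size of $\mathsf{Resp}$ are $\mathrm{poly}(\lambda,k)$, regardless of the size and output length of $F$.*
3. *$\alpha\approx\mathsf{Req}(\mathbf 0;R)$.*
4. *$(R,\beta)\approx\mathsf{Sim}(F,F(x))$.*

*Proof.* We first describe a hash function for at most $2^\lambda$ bits. Its key is a uniform tuple $(A',B_1,\ldots,B_\lambda)$, with the parameters of Section 2.3 for $L=2$. Place $bG$ at the leaf of a binary tree for each bit $b$. A node at height $t$ with children $U,V$ gets the value $U+B_tG^{-1}(V-U)$. The hash is the root. A *certificate* for a leaf lists the siblings along its path, and is checked by recomputing the root. A sequence of blocks is hashed separately in each bit position.

The key is *binding at $i$* if $B_t$ is $i_tG$ plus a fresh mask under $A'$, where $i_t$ is the direction of the path to leaf $i$ at height $t$. Such keys are pseudorandom. Under such a key, each node on that path equals its child on the path plus a mask times a binary matrix, whatever the sibling is. A certificate for the value $b$ at $i$ therefore gives the root an opening to $b$ with error at most $\lambda wn\le q/16$. By Lemma 1(a), only one value can be certified at $i$.

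Now consider Yao's protocol for a universal circuit, in which the receiver inputs $F$ and the sender inputs $x$. Divide the sender's message into equal blocks $v_1,\ldots,v_M$ of length $\mathrm{poly}(\lambda)$. Each block is a transfer response, an input label, a garbled gate or an output table. Let $u_i$ be the transfer request that $v_i$ answers, or zero if there is none. Use a universal circuit that selects each operand by scanning all earlier values, so that its wiring is given by arithmetic on indices. If the sender derives its labels and coins from a pseudorandom function with key $\kappa$, then $v_i=V(x,\kappa,i,u_i)$ for a circuit $V$ of size $\mathrm{poly}(\lambda,k)$.

The coins $R$ consist of the receiver's coins $R_0$ for Yao's protocol, a hash key, and random blocks $p_1,\ldots,p_M$. The request is the key and the hash of $(u_i,p_i)_{i\le M}$. The response is an obfuscation of this program:

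> On input $(i,u,p)$ with $i\le M$ and a valid certificate for $(u,p)$ at $i$, return $V(x,\kappa,i,u)$. Otherwise return $\bot$.

The receiver recovers every $v_i$ and evaluates the garbled circuit. This gives properties 1 and 2. Property 3 holds because the $u_i$ hide $F$.

For property 4, first replace $p_i$ by $v_i\oplus f(i)$, where $f$ is a pseudorandom function with a new key. This change is undetectable because the $v_i$ do not depend on the $p_i$. Let $Q_t$ be the program that returns $p\oplus f(i)$ on valid inputs with $i\le t$, and is otherwise unchanged. To pass from $Q_{t-1}$ to $Q_t$, make the key binding at $t$. Only $(u_t,p_t)$ can then be certified at $t$, and both programs return $v_t$ on it. We may thus exchange their obfuscations and restore a uniform key.

Finally, $Q_M$ is equivalent to a program that contains neither $x$ nor $\kappa$, which we obfuscate instead. The whole distribution is now an efficient function of $(F,R_0,v_1,\ldots,v_M)$, and Yao's simulator produces this from $F$ and $F(x)$. ∎

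## 3 Coalition-Private Belief Propagation

In each round of synchronous belief propagation, vertex $i$ sends its neighbor $j$ the message

$$\mu_{i\to j}(x_j)\ \propto\ \sum_{x_i}\psi_i(x_i)\,\psi_{i,j}(x_i,x_j)\prod_{k\in\mathcal N(i)\setminus j}\mu_{k\to i}(x_i).$$

After $T$ rounds it outputs its normalized belief. The potentials are private inputs. With $\lambda$-bit arithmetic and balanced trees for sums and products, this is a $T$-round algorithm with $d=\mathrm{poly}(\lambda)$. We use nothing else about it.

Unroll any $T$-round algorithm into one circuit, with each gate owned by a vertex. After adding dummy inputs, every gate is either a *source*, holding a bit, or has two incoming wires $e_1,e_2$. It has at most two outgoing wires. Sources have level $0$. Each message bit of round $t$ enters a copy gate at level $t(d+1)$, and step $t$ occupies the next $d$ levels. Levels thus increase along wires and are at most $D=(T+1)(d+1)$. The *level of a wire* is that of the gate it enters, and both of its endpoints know it.

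### 3.1 Opening Propagation and the Protocol

The mask propagation of [16] leaves each mask with a nearby vertex. In our protocol, masks accumulate along the computation, and a vertex never has to hold the opening of an incoming commitment. It obtains only a prescribed function of that opening, using Lemma 2. This function produces the responses that the vertex owes to its own successors. Similar recursions, in which one short encoding generates the next two, appear in [2, 4].

Two difficulties remain. A gate must combine two openings, either of which the coalition may know. Also, responses need coins that the coalition cannot predict, even when it owns the gate. We handle the first by collapsing a two-party protocol into obfuscated programs, following [10], and rely on the uniqueness of openings to limit these programs to one execution. We handle the second by propagating committed seeds, each discarded as soon as it is used.

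The common random string is the matrix $A$, with $L=D\cdot\mathrm{poly}(\lambda)$ large enough for the first pass.

**First pass (forward).** There are $3D+1$ *tracks*. A wire of level $\ell$ carries the tracks $j\ge3\ell-2$. Its value on the last track is its bit in the original algorithm. The other tracks hold $\lambda$-bit seeds. Let $(\Gamma_1,\Gamma_2)$ be a length-doubling pseudorandom generator. Gate $g$ chooses a random seed $s_g^j$ for each seed track $j$, and the value on its $i$th outgoing wire $e$ is

$$z_e^j=\Gamma_i\big(z_{e_1}^j\oplus z_{e_2}^j\oplus s_g^j\big).\tag{1}$$

At a source the first two summands are omitted. The values themselves are never sent. On each track, $g$ evaluates the rule on the incoming commitments, adds fresh masks, and sends the result along $e$.

For a wire $e$ of level $\ell$, we use the following notation.

- $r_e^{1},r_e^{2},r_e^{3}$ are long pseudorandom expansions of its values on tracks $3\ell-2$, $3\ell-1$ and $3\ell$.
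- $x_e$ lists its openings on tracks $j\ge3\ell-1$.
- $\sigma_e$ lists its openings on tracks $j>3\ell$.

**Second pass (backward).** Gate $g$, of level $\ell$, waits for a request $\alpha_e$ on each outgoing wire. It will owe the responses

$$\beta_e=\mathsf{Resp}(\alpha_e,x_e;r_e^1).\tag{2}$$

Let $Z_g$ list these responses, together with the bit of $g$ if it is an output gate. Outgoing wires carry only tracks above $3\ell$. By Lemma 1(b), the owner of $g$ can therefore write down a circuit $\Phi_g$ with $\Phi_g(\sigma_{e_1},\sigma_{e_2})=Z_g$. At a source this circuit has no inputs, and the pass ends.

Otherwise $g$ chooses a random string $\mathit{pad}$ and two reference strings $\mathit{crs}_1,\mathit{crs}_2$. Consider an inner execution of Lemma 2 between the two incoming wires:

$$R^*=r_{e_2}^3\oplus\mathit{pad},\qquad a^*=\mathsf{Req}(\Phi_g(\cdot,\sigma_{e_2});R^*),\qquad b^*=\mathsf{Resp}(a^*,\sigma_{e_1};r_{e_1}^3).\tag{3}$$

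We define two NP statements about the commitments on tracks $j\ge3\ell$.

- $\mathrm{Left}(a,b)$, proved under $\mathit{crs}_1$, says that those on $e_1$ have openings for which $b=\mathsf{Resp}(a,\sigma_{e_1};r_{e_1}^3)$.
- $\mathrm{Right}(a)$, proved under $\mathit{crs}_2$, says that those on $e_2$ have openings for which Equation (3) gives $a^*=a$.

We also define two programs, each of which returns $\bot$ if its check fails.

- $P_1(a,\pi)$ checks that $\pi$ proves $\mathrm{Right}(a)$. It returns $b=\mathsf{Resp}(a,\sigma_{e_1};r_{e_1}^3)$ and a proof of $\mathrm{Left}(a,b)$, computed with hard-wired coins.
- $P_2(b,\pi)$ checks that $\pi$ proves $\mathrm{Left}(a^*,b)$. It returns $\mathsf{Out}(\Phi_g(\cdot,\sigma_{e_2}),R^*,b)$.

The *package* of $e_1$ is an obfuscation of $P_1$. The package of $e_2$ consists of $a^*$, a proof $\pi_2$ of $\mathrm{Right}(a^*)$, and an obfuscation of $P_2$. In package $i$, the prover and the obfuscator use disjoint parts of $r_{e_i}^2$ as coins.

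Each package is a function $F_{e_i}$ of $x_{e_i}$ alone, and $g$ can write down a circuit for this function. It chooses $R_{e_i}$ and sends $\alpha_{e_i}=\mathsf{Req}(F_{e_i};R_{e_i})$ back along $e_i$. All circuits $F_e$ are padded to one shape, and all circuits $\Phi_g(\cdot,\sigma)$ to another.

**Third pass (forward).** A source computes $Z_g$ directly. Any other gate recovers its two packages from $\beta_{e_1}$ and $\beta_{e_2}$. It runs the first program on $(a^*,\pi_2)$ to obtain $b^*$ and a proof $\pi_1$, and runs the second on $(b^*,\pi_1)$ to obtain $Z_g$. The gate forwards the responses in $Z_g$ and keeps any output bit.

We call this protocol **CoalitionProp**.

**Theorem 1** *Assume iO and LWE. For every deterministic $T$-round algorithm with a fixed schedule and update depth $d$, on every network,* **CoalitionProp** *computes exactly the same outputs, privately against every coalition. It takes $3T$ rounds and a common random string of $\mathrm{poly}(\lambda,T,d)$ bits. Each message is replaced by three messages on the same edge. Message lengths and the work of each vertex grow by a factor $\mathrm{poly}(\lambda,T,d)$.*

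### 3.2 Analysis of the Protocol

Correctness follows by induction on the level from Lemma 2(1). A message of round $t$ is replaced by messages in rounds $t$, $2T+1-t$ and $2T+t$.

For the cost, the openings on a wire have total length $k=\mathrm{poly}(\lambda,D)$. By Lemma 2(2), the size of $\Phi_g$ is $\mathrm{poly}(\lambda,D)$, however large the circuits behind the requests $\alpha_e$ are. Hence the $F_e$ have size $\mathrm{poly}(\lambda,D)$, and sizes do not compound from level to level.

It remains to prove privacy. Fix $K$. A gate is *exposed* if it and all its ancestors are owned by $K$, and is *hidden* otherwise. A wire has the status of the gate it leaves. The coalition's local data determine the status of every wire that touches it. Together with its coins, they also determine the openings on all exposed wires.

**Lemma 3** *Fix a seed track $j$ and let $\ell=\lceil j/3\rceil$. Give an observer all the data of the first pass except the following items on track $j$: the seeds and masks of honest gates, and the values and openings on hidden wires. To this observer, the values $z_e^j$ on hidden wires of level $\ell$ are indistinguishable from independent uniform strings.*

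*Proof.* By LWE, replace the masks of honest gates on track $j$ by uniform matrices. The commitments that these gates send on the track become independent and uniform, so the observer's data no longer depend on the honest seeds.

Now take, in order of increasing level, the hidden gates with an outgoing wire carrying track $j$. Each has level below $\ell$, so the values on its incoming wires are not among those being tested. The argument of $\Gamma$ in Equation (1) has a uniform summand that is used nowhere else. For an honest gate this is $s_g^j$. For any other, it is the value on a hidden incoming wire, which has already been made uniform. We may therefore replace the output of $\Gamma$ by a uniform string.

When all tested values are uniform, we restore the masks by LWE. ∎

**A backward description of the execution.** Run the first pass, computing all openings as well. Then *visit* the non-source gates in order of decreasing level. At $g$, assemble $Z_g$ from the responses already generated and the true output bit, if there is one. Choose the coins of $g$, and generate $\alpha_e$ and $\beta_e$ for its incoming wires, using Equation (2) directly. By correctness, this produces the real view.

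For a wire entering an honest gate, $R_e$ is outside the view and is now used only to compute $\alpha_e$. By Lemma 2(3), we may replace $F_e$ by $\mathbf 0$ on all such wires. Call the resulting experiment $H_0$. It never constructs $\Phi_g$ for an honest gate.

**Simulated visits.** A simulated visit to a gate $g$ of $K$ proceeds as follows.

1. If $e_2$ is exposed, let $(\Psi,Z)=(\Phi_g(\cdot,\sigma_{e_2}),Z_g)$. Otherwise let $(\Psi,Z)=(\mathbf 0,0)$.
2. If $e_1$ is hidden, draw $(R^*,b^*)$ from $\mathsf{Sim}(\Psi,Z)$. Otherwise draw $R^*$ uniformly. Put $a^*=\mathsf{Req}(\Psi;R^*)$. Let $\mathit{pad}=R^*\oplus r_{e_2}^3$ if $e_2$ is exposed, and let it be uniform otherwise.
3. For hidden $e_i$, simulate $(\mathit{crs}_i,\pi_i)$ for the corresponding statement, $\mathrm{Left}(a^*,b^*)$ or $\mathrm{Right}(a^*)$. For exposed $e_i$, draw $\mathit{crs}_i$ uniformly.
4. For hidden $e_i$, form the package with a *stripped* program. This makes the same check as $P_i$ and then returns a constant: $(b^*,\pi_1)$ if $i=1$, and $Z_g$ if $i=2$.
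5. For each hidden incoming wire, draw $(R_e,\beta_e)$ from $\mathsf{Sim}(F_e,\text{package})$ and put $\alpha_e=\mathsf{Req}(F_e;R_e)$. Treat exposed wires as in $H_0$.

A simulated visit to an honest gate consists of step 5 alone, with $F_e=\mathbf 0$ and package $0$. No simulated visit uses a hidden opening. Let $H_\ell$ be the experiment in which the visits at levels up to $\ell$ are simulated.

**Lemma 4** *$H_{\ell-1}\approx H_\ell$.*

*Proof.* In $H_{\ell-1}$, visits above level $\ell$ use only tracks above $3\ell$, and visits below it use no hidden openings. So the hidden openings on tracks $3\ell-2$, $3\ell-1$ and $3\ell$ are used only at level $\ell$. Also, every gate of $K$ at level $\ell$ satisfies $Z_g=\Phi_g(\sigma_{e_1},\sigma_{e_2})$, since its outgoing responses still follow Equation (2).

We spend the three tracks in order. After each use of Lemma 3, we change one wire or gate at a time. The remaining visits are always an efficient continuation of the experiment.

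*Track $3\ell-2$.* On hidden wires this track is used only through $r_e^1$. By Lemma 3, we make these strings uniform. Lemma 2(4) then lets us draw $(R_e,\beta_e)$ from $\mathsf{Sim}(F_e,F_e(x_e))$ on each hidden wire of level $\ell$. This is step 5, and it completes the change at honest gates.

*Track $3\ell-1$.* On hidden wires, $x_e$ is now used only to compute the package, which depends on this track only through $r_e^2$. By Lemma 3, we make these strings uniform. The provers and obfuscators on hidden wires now have independent coins.

Except with negligible probability, openings are unique and both reference strings of $g$ are sound. Then $P_1$ accepts only $a=a^*$, and so returns only $(b^*,\pi_1)$. Likewise $P_2$ accepts only $b=b^*$, and so returns only $Z_g$. Each program is therefore equivalent to its stripped version, which iO lets us substitute on hidden wires.

After all these substitutions, the prover's coins on a hidden wire are used only for $\pi_i$. The statement is true and does not depend on either reference string. We may thus simulate $(\mathit{crs}_i,\pi_i)$. This gives steps 3 and 4.

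*Track $3\ell$.* With the witnesses gone, this track is used on hidden wires only through $r_e^3$ in Equation (3). By Lemma 3, we make these strings uniform.

If $e_2$ is hidden, then $R^*$ is uniform, independent of $\mathit{pad}$, and used only for $a^*$. By Lemma 2(3), we replace $\Phi_g(\cdot,\sigma_{e_2})$ by $\mathbf 0$. If $e_2$ is exposed, we choose $R^*$ first and solve for $\mathit{pad}$, which does not change the distribution. In both cases $a^*=\mathsf{Req}(\Psi;R^*)$ with $R^*$ uniform, and $\Psi(\sigma_{e_1})=Z$. If $e_1$ is hidden, Lemma 2(4) now replaces $(R^*,b^*)$ by $\mathsf{Sim}(\Psi,Z)$. This gives steps 1 and 2, and we have reached $H_\ell$. ∎

Experiment $H_D$ uses honest masks only by adding them to commitments. A last application of LWE makes all commitments sent by honest gates uniform. The view can now be generated from the coalition's local data and outputs:

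- A wire entering $K$ brings uniform commitments.
- A wire leaving $K$ is handled by step 5 with $F_e=\mathbf 0$, independently of where it leads.
- The gates of $K$ run the first pass and then receive simulated visits.

There are polynomially many hybrids in all, so Theorem 1 follows. ∎

We record two consequences.

**Graphs with cycles:** Theorem 1 applies to any fixed number $T$ of iterations of loopy belief propagation, whether or not they converge. The overhead is $\mathrm{poly}(\lambda,T)$ at every degree.

**Privacy of the network:** The simulator is never given the network outside $K$. Unless its outputs reveal it, a coalition cannot even tell whether two of its ports lead to the same honest vertex.

## 4 Coalition-Private Gibbs Sampling

Consider a binary pairwise Markov network with positive $\lambda$-bit integer potentials and joint distribution $\mathbf P$. A Gibbs sampler is specified by an initial state and independent sets $I_1,\ldots,I_T$. Each vertex knows its own potentials, initial value and update times. In round $t$, each $v\in I_t$ takes the value $1$ exactly when $U_{v,t}<p_{v,t}$. Here $p_{v,t}$ is its conditional probability of $1$ given its neighbors, and the *coin* $U_{v,t}$ is uniform in $[0,1)$.

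Let $X$ be the final state. Let $Y$ be the final state reached with the same coins from an initial state drawn from $\mathbf P$, so that $Y$ is an exact sample. The *coalescence error* is $\eta=\Pr[X\ne Y]$.

Theorem 1 does not suffice here. If coins are treated as inputs, the coalition knows its own, and a coin together with the resulting value reveals something about the neighbors. We therefore hide the coins near honest vertices, and show that the remaining coins are harmless.

Fix a radius $\rho$. Each vertex chooses a $\lambda$-bit seed and a long random pad. In each of $\rho$ preliminary rounds, it uses its seed as the key of a pseudorandom function to produce one $\lambda$-bit piece for each neighbor and one for itself. Its new seed is the XOR of the piece it keeps and those it receives. Its coins, of $\lambda$ bits each, are its pad XORed with a pseudorandom expansion of its last seed. The vertices then run the sampler, sending their current values in every round.

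With seeds and pads as inputs, this is a deterministic $(T+\rho)$-round algorithm with $d=\mathrm{poly}(\lambda)$. Let **CoalitionGibbs** be the result of applying Theorem 1 to it.

**Theorem 2** *Assume iO and LWE.* **CoalitionGibbs** *takes $3(T+\rho)$ rounds. Its common random string and its traffic on each edge have $\mathrm{poly}(\lambda,T,\rho)$ bits.*

*(a) It computes $X$ privately against every coalition whose members are each within distance $\rho$ of an honest vertex. On a connected network of diameter at most $\rho$, this covers every coalition that omits a vertex.*

*(b) With $\rho=T$, on every network, it computes an exact sample from $\mathbf P$ privately against every coalition, with error $\eta$.*

*Proof.* Call a vertex *deep* if all vertices within distance $\rho$ of it belong to $K$.

We first claim that after $t$ preliminary rounds, the seeds within distance $t$ of an honest vertex are jointly pseudorandom given the initial seeds of $K$. This is clear for $t=0$. If these seeds are replaced by uniform strings, then their pieces can be as well. Every vertex within distance $t+1$ keeps or receives one of those pieces, and each piece is used once. The claim follows by induction.

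Thus the coins of vertices that are not deep can be replaced by uniform coins, independent of the seeds and pads of $K$. The last seed of a deep vertex is computable within $K$. So, given the coins of the deep vertices, we can generate the seeds and pads of $K$: choose its seeds, solve for the deep pads, and choose the other pads uniformly.

Combining this with Theorem 1, the view can be simulated, jointly with all outputs, from $X_K$ and the deep coins. Truncating coins to $\lambda$ bits contributes an error of at most $NT2^{-\lambda}$. In case (a) there are no deep vertices, and we are done.

For (b), replace $X$ by $Y$, at a cost of $\eta$. It remains to sample the deep coins from their conditional law given all of $Y$, using only $Y_K$. We run the chain backward and impute its coins, as in Fill's perfect sampling algorithm [9].

Let $Y^0,\ldots,Y^T=Y$ be the stationary trajectory. Resampling an independent set is reversible with respect to $\mathbf P$. Hence, given $Y^t,\ldots,Y^T$, the state $Y^{t-1}$ is obtained from $Y^t$ by resampling $I_t$. Let $B_t$ be the set of vertices within distance $t$ of a deep vertex. Since $\rho=T$, we have $B_T\subseteq K$. From $Y^t$ on $B_t$, the coalition's local data suffice to sample $Y^{t-1}$ on $B_{t-1}$. We thus obtain $Y^t$ on $B_1$ for every $t\ge1$, with the correct joint conditional law.

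Given the whole trajectory, the coins are independent. Each $U_{v,t}$ is uniform on $[0,p_{v,t})$ if $Y_v^t=1$, and on $[p_{v,t},1)$ otherwise. The neighbors of $v$ do not change in round $t$, so for deep $v$ this interval is determined by $Y^t$ on $B_1$. We can therefore sample the deep coins, with negligible rounding error. ∎

Standard conditions make $\eta$ small. Suppose that the influences of the neighbors on each conditional probability sum to at most $\gamma<1$ (Dobrushin's condition). An update then leaves a disagreement probability of at most $\gamma$ times the current maximum, so $h$ full sweeps give $\eta\le N\gamma^h$. For ferromagnetic models, both chains lie between those started from all zeros and all ones. Then $\eta$ is at most $2N$ times the worst-case variation distance from $\mathbf P$ at the end of the schedule.

## 5 Limits on Coalition-Private Protocols

### 5.1 The Number of Rounds

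Consider a path $v_0,\ldots,v_{2T}$ in which $v_0$ holds a bit $x$, $v_{2T}$ holds a bit $y$, and only $v_T$ has an output, namely $x\wedge y$. Without privacy this takes $T$ rounds. The following bound uses the replay attack of [13].

**Theorem 3** *Any protocol that computes this function by communication along the path, privately against the coalition of all vertices but $v_0$, takes at least $3T$ rounds. This holds with a common random string and messages of any polynomial length.*

*Proof.* Fix all randomness. The messages sent by $v_0$ in rounds $1,\ldots,2T$ do not depend on $y$. Its later messages cannot affect $v_T$ before the end of round $3T$. Suppose the protocol stops sooner. After an execution with $y=0$, the coalition can rerun its own members with $y=1$ against the recorded messages, and obtain $x\wedge1=x$. But when $y=0$ its local data and outputs do not depend on $x$, which contradicts privacy. ∎

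### 5.2 The Need for Obfuscation

An *exponentially efficient* obfuscator (XiO) is an indistinguishability obfuscator for circuits $C$ with $h=O(\log\lambda)$ inputs. It may run in time polynomial in $2^h$, $|C|$ and $\lambda$, but its output must have size at most $2^{h(1-\epsilon')}\mathrm{poly}(\lambda,|C|)$ for some constant $\epsilon'>0$. Lin et al. [17] prove that subexponentially secure XiO and subexponentially secure LWE together imply iO for all circuits.

**Theorem 4** *Suppose an efficient protocol, possibly with a common random string, computes the final state of every $T$-round Gibbs sampler on connected networks of degree at most five and diameter at most $T$. Suppose it is private against every coalition that omits a vertex, and each vertex sends at most $N^{1-\epsilon}\mathrm{poly}(\lambda,T)$ bits, for a constant $\epsilon\in(0,1)$. Then XiO exists. If the protocol and LWE are subexponentially secure, then iO exists.*

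*Proof.* We build a sampler that evaluates a circuit and then erases its work. Divide the truth table of $C$ into blocks of length $M$. Take a NOR circuit, of fan-in and fan-out at most two, that maps $(C,j)$ to block $j$ and whose output gates are sinks. It has $\mathrm{poly}(|C|)$ inputs, depth $\mathrm{poly}(|C|)$ and size $M\,\mathrm{poly}(|C|)$.

Make each input and each gate a vertex, and each wire an edge. Attach a pendant *eraser* to each gate that is not an output. Let $W=2^{\lfloor\lambda/4\rfloor}$. All these edges have potential $1$ on $(1,1)$ and $W^2$ elsewhere. The ratio $\psi_v(1)/\psi_v(0)$ is $W$ at gates and $W^3$ at erasers. At an input it is $W$ for the bit $1$ and $1/W$ for the bit $0$. Finally, join the inputs by a path with constant potentials.

Start from all zeros, and use the following schedule. Each update behaves as described except with probability at most $1/W$.

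1. Update the inputs one at a time. Each takes its intended bit.
2. Update the gates level by level. A gate's successors and eraser are still zero, so it takes the NOR of its predecessors.
3. Update the erasers. Each becomes one.
4. Update the non-output gates again, level by level. Each becomes zero.

The degree is at most five. After adding idle rounds, the diameter is at most $T=\mathrm{poly}(|C|)$. Let $K$ contain every vertex except the inputs. Its local data do not depend on the input bits. With overwhelming probability, its final values are block $j$ together with fixed constants.

We now reuse one long random string for all blocks, as in [6, 24]. Choose $R$, consisting of the common random string and the tapes of $K$. For each $j$, run the protocol on $(C,j)$ with this $R$ and fresh honest tapes, and record the messages $\tau_j$ sent by the input vertices. The obfuscation contains $R$ and all the $\tau_j$. It evaluates block $j$ by rerunning $K$ against $\tau_j$. The obfuscator checks the whole truth table, and outputs $C$ itself in the negligibly likely event of an error.

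For some constant $c\ge1$, the string $R$ and the circuit that reruns $K$ have size $M^c\,\mathrm{poly}(\lambda,|C|)$. The total size is therefore

$$\big(M^c+(2^h/M)\,M^{1-\epsilon}\big)\,\mathrm{poly}(\lambda,|C|).$$

Taking $M=2^{\lceil h/(2c)\rceil}$ gives the required bound with $\epsilon'=\epsilon/(2c)$.

Let $C_0$ and $C_1$ be equivalent circuits of equal size. For each $j$, the views $(R,\tau_j)$ under $C_0$ and $C_1$ are indistinguishable, since both are simulated from the same data. Given $R$, the transcripts of all other blocks can be sampled for either circuit. A hybrid over the blocks proves security. The reduction has polynomial loss and the sampler's error is exponentially small, so subexponential security is preserved and [17] applies. ∎

Theorem 2(a), with $\rho=T$, supplies a protocol of the kind assumed in Theorem 4. Given LWE, obfuscation is thus both sufficient and necessary for this task, up to the distinction between polynomial and subexponential security. The sampler in the proof depends on its initial state, and we do not know whether samplers that coalesce also require obfuscation. We also leave open whether the common random string, or the dependence of the overhead on $T$, can be removed from Theorem 1.
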